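\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NYJ}{N_{\mathrm{YJ}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{Beyond Gaussianization: convexity and curvature of the Yeo-Johnson likelihood for log-concave and Student targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Yeo-Johnson (YJ) transformation is fitted by maximizing the likelihood of the transformed data under a target distribution. Marchand et al.\ proved that the negative profile log-likelihood is strictly convex when the target is Gaussian. We prove that it is strictly convex for every log-concave target, and for every Student target with $\nu\ge1$ degrees of freedom. The threshold is exact: for each $\nu<1$, some sample has two maximum likelihood estimates. We also give an explicit lower bound on the curvature, of optimal order, which strengthens the known result in the Gaussian case too. Convexity extends to all families of transformations whose log-derivative is linear in the parameters, including the Box-Cox and the two-parameter YJ families. Finally, we characterize the smooth targets for which all these families are convex, by a condition on distributions with three atoms.
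\end{abstract}

\section{Introduction}

The Box-Cox \cite{boxcox} and Yeo-Johnson (YJ) \cite{yj} transformations reshape a numerical feature so that it resembles a chosen \emph{target} distribution, up to location and scale. Their parameter $\lambda$ is selected by maximum likelihood. The shape of the likelihood decides whether this selection is unique and whether a local search finds it.

\paragraph{Convexity for the Gaussian target}
Kouider and Chen \cite{kc} proved that the Gaussian negative profile log-likelihood of the Box-Cox family is convex. Marchand, Muzellec, Beguier, Ogier du Terrail and Andreux \cite[Proposition~3.1]{secfed} used this to prove strict convexity for the YJ family. Their federated protocol \textsc{SecureFedYJ} depends on that result, because it locates the optimum from the signs of the derivative alone. Xu and Cormode \cite{xc} rely on the same two theorems in their recent work on numerically stable fitting. These are the strongest convexity results that we know of for the two families. They concern one target and one parameter, and they do not quantify the curvature.

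\paragraph{Other targets and other transformations}
The Gaussian fit is sensitive to outliers \cite{rr}, and power transformations are also used with heavy-tailed targets such as Student distributions \cite{rs}. Some data call for different exponents on the positive and negative half-lines \cite{arc}. The proof in \cite{secfed} starts from the closed form of the Gaussian profile likelihood as a log-variance. Most other targets have no such closed form. For a Student target, even the loss of a single observation is not convex.

\paragraph{Problem and contributions}
We ask for which targets the fitting problem is convex, and how strongly. Our results are the following.
\begin{enumerate}
\item The YJ negative log-likelihood is strictly convex, with a unique minimizer, for all log-concave targets and all Student targets with $\nu\ge1$. Convexity holds jointly in any number of parameters for all log-linear families of transformations (Theorem~\ref{th:convex}).
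\item For the same targets, its second derivative is at least an absolute constant times $n(1+|\lambda-1|+1/D)^{-2}$. Here $n$ is the sample size and $D$ is the interquartile range on a signed logarithmic scale. This order cannot be improved in general (Theorem~\ref{th:curv}).
\item Convexity and uniqueness both fail for every Student target with $\nu<1$ (Theorem~\ref{th:heavy}).
\item A smooth target gives convex problems for all log-linear families if and only if it satisfies an explicit three-point condition (Theorem~\ref{th:three}).
\end{enumerate}
Section~\ref{sec:app} applies the curvature bound to exponential search with inexact derivatives.

\section{Background}

\paragraph{The Yeo-Johnson transformation}
Let $\varphi(x)=\sgn(x)\log(1+|x|)$. The YJ transformation can be written as
\[
\Psi(\lambda,x)=\int_0^x e^{(\lambda-1)\varphi(t)}\,dt .
\]
This equals $((1+x)^\lambda-1)/\lambda$ for $x\ge0$ and $\lambda\ne0$, and it satisfies $\Psi(\lambda,-x)=-\Psi(2-\lambda,x)$.

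\paragraph{Log-linear families}
Given an interval $I$, a point $x_0\in I$ and a continuous map $h:I\to\R^d$, we call
\[
T_\theta(x)=\int_{x_0}^x e^{\langle\theta,h(t)\rangle}\,dt,\qquad\theta\in\R^d,
\]
a \emph{log-linear family}. This way of parametrizing increasing functions is familiar from the work of Ramsay \cite{ramsay}. With $\theta=\lambda-1$, the choice $h=\varphi$ gives YJ and the choice $h=\log$ on $(0,\infty)$ gives Box-Cox. The choice $h=(\max(\varphi,0),\min(\varphi,0))$ gives the two-parameter YJ family of \cite{arc}. The coordinates of $h$ may also be spline functions.

\paragraph{Targets and the profile likelihood}
A \emph{target} is an upper semicontinuous probability density $f=e^{-\rho}:\R\to[0,\infty)$, positive on some interval, whose tail index
\[
\kappa=\liminf_{|z|\to\infty}\frac{\rho(z)}{\log|z|}
\]
belongs to $(1,\infty]$. It is \emph{log-concave} if $\rho$ is convex, in which case $\kappa=\infty$. The Gaussian, Laplace, logistic, Gumbel, Huber, exponential and uniform densities are examples. The Student density with $\nu$ degrees of freedom has $\kappa=\nu+1$, and $\nu=1$ is the Cauchy density.

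For $y\in\R^n$ let
\begin{equation}\label{eq:F}
F(y)=\inf_{\mu\in\R,\ \sigma>0}\ \sum_{i=1}^n\rho\Big(\frac{y_i-\mu}{\sigma}\Big)+n\log\sigma .
\end{equation}
Samples are always sorted, $x_1\le\dots\le x_n$. The negative profile log-likelihood of a log-linear family is
\[
N(\theta)=F\big(T_\theta(x_1),\dots,T_\theta(x_n)\big)-\sum_{i=1}^n\langle\theta,h(x_i)\rangle ,
\]
where the last sum is the log-Jacobian. For the YJ family we write it as $\NYJ(\lambda)$. With a Gaussian target, $\NYJ$ is the function $-\log\mathcal L_{\mathrm{YJ}}$ of \cite{secfed}, up to an additive constant. As in \cite{yj,secfed}, no correction is made when the range of the transformation is smaller than $\R$.

A probability measure is \emph{admissible} if all its atoms have mass less than $1-1/\kappa$. A sample is admissible if its empirical measure is. The infimum in \eqref{eq:F} is then attained (Lemma~\ref{lem:coercive}). For a log-concave target, admissibility only says that the sample is not constant. For a Student target it is the usual existence condition \cite{kt,dsw}: if one value has frequency above $\nu/(\nu+1)$, then $N\equiv-\infty$.

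\paragraph{Related convexity results}
For a log-concave target, the objective in \eqref{eq:F} is convex in $(1/\sigma,\mu/\sigma)$ \cite{pratt}. The same reasoning covers transformations that are themselves linear in their parameters \cite{hmb}, which power transformations are not. For Student targets without any transformation, $\nu\ge1$ is the known range in which the location-scale estimator is unique \cite{copas,kt,ktv}.

\section{Convexity and curvature beyond the Gaussian target}

\begin{theorem}\label{th:convex}
Let the target be log-concave, or Student with $\nu\ge1$, and let the sample be admissible. For every log-linear family, $N$ is finite and convex on $\R^d$. It is strictly convex if and only if there is no $\xi\ne0$ such that $\langle\xi,h\rangle$ is constant on $[x_1,x_n]$. The function $\NYJ$ is strictly convex and has exactly one minimizer $\lambda_*$.
\end{theorem}

The proof is in Appendix~\ref{app:main} and does not use the results of \cite{kc,secfed}. Its starting point is that each positive gap $T_\theta(x_j)-T_\theta(x_i)$ is a Laplace transform, and so is log-convex in $\theta$. For a log-concave target, the optimality conditions in $(\mu,\sigma)$ give a tangent lower bound on $F$. Up to constants, this bound is the logarithm of a positive combination of gaps. For a Student target, we replace $(\mu,\sigma)$ by one weight per observation. The resulting objective is jointly convex in $\theta$ and the logarithms of the weights.

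\paragraph{A lower bound on the curvature}
For an integer $1\le k\le n/2$, let $D_k=\varphi(x_{n+1-k})-\varphi(x_k)$. Since $\NYJ$ need not be smooth, an inequality $\NYJ''\ge m$ means that $\NYJ-M$ is convex, where $M''=m$.

\begin{theorem}\label{th:curv}
Under the assumptions of Theorem~\ref{th:convex}, for every $k\le n/2$ with $D_k>0$,
\begin{equation}\label{eq:curv}
\NYJ''(\lambda)\ \ge\ \frac{k^2}{C_f\,n}\,\Big(1+|\lambda-1|+\frac1{D_k}\Big)^{-2}\qquad\text{on }\R,
\end{equation}
where $C_f=12$ for log-concave targets and $C_f=216$ for Student targets with $\nu\ge1$.

Conversely, for every even $n$ and every $D\in(0,1]$ there is a sample with $D_k=D$ for all $k$ such that, for every log-concave target and every $\lambda$,
\[
\NYJ''(\lambda)\le 7n\,(1+|\lambda-1|+1/D)^{-2}.
\]
\end{theorem}

The choice $k=1$ is always allowed. With $k=\lceil n/4\rceil$, the leading factor in \eqref{eq:curv} is at least $n/192$ for all log-concave targets, including the Gaussian. The bound then depends on the observations only through two quartiles, so it does not deteriorate when the extreme observations move further out. The proof is also in Appendix~\ref{app:main}.

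\paragraph{Tails heavier than Cauchy}
The condition $\nu\ge1$ is needed already for the YJ family, and even for uniqueness.

\begin{theorem}\label{th:heavy}
Suppose that $\rho\in C^1(\R)$ is even and that $z\rho'(z)\to\kappa\in(1,2)$ as $z\to\infty$. For every even $n>\kappa/(\kappa-1)$ there is an admissible sample of $n$ distinct points for which $\NYJ$ is not quasi-convex and has at least two global minimizers. In particular, for a Student target, $\NYJ$ is convex for all admissible samples if and only if $\nu\ge1$.
\end{theorem}

The sample consists of two tight clusters placed symmetrically about $0$; see Appendix~\ref{app:heavy}.

\section{Characterizing the targets that give convexity}

The Student case shows that log-concavity is not necessary. For smooth targets we can give the exact condition. Call a probability measure $P$ \emph{balanced} if it satisfies the location and scale likelihood equations at $(\mu,\sigma)=(0,1)$:
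\[
\int\rho'(z)\,dP(z)=0,\qquad\int z\rho'(z)\,dP(z)=1 .
\]

\begin{theorem}\label{th:three}
For a target with $\rho\in C^2(\R)$, the following are equivalent.
\begin{enumerate}
\item[(a)] $N$ is convex for every log-linear family and every admissible sample.
\item[(b)] For every balanced probability measure $\sum_{i=1}^3w_i\delta_{z_i}$ with $z_1<z_2<z_3$ and $w_i\ge0$, the numbers
\[
c_1=-\frac{w_1\rho'(z_1)}{z_2-z_1},\qquad c_2=\frac{w_3\rho'(z_3)}{z_3-z_2}
\]
are nonnegative, and
\begin{equation}\label{eq:three}
\sum_{i=1}^3w_i\rho''(z_i)v_i^2+c_1(v_2-v_1)^2+c_2(v_3-v_2)^2\ge0\qquad\text{for all }v\in\R^3 .
\end{equation}
\end{enumerate}
\end{theorem}

Condition (a) ranges over all sample sizes and all dimensions, whereas (b) only involves $3\times3$ matrices built from $\rho'$ and $\rho''$. The last two terms of \eqref{eq:three} measure how much negative curvature of $\rho$ can be tolerated. The proof is in Appendix~\ref{app:three}.

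As an example, let $\rho$ be even and let $z\rho'(z)=1$. Applying \eqref{eq:three} to $\frac12(\delta_{-z}+\delta_z)$ with constant $v$ shows that $\rho''(z)\ge0$ is necessary. For $\rho(z)=\frac{\nu+1}2\log(1+z^2)$ plus a constant, we get $z^2=1/\nu$, and this necessary condition reads $\nu\ge1$.

\section{Application to exponential search}\label{sec:app}

The algorithms of \cite{secfed} maintain a bracket, initially $(-\infty,\infty)$, and first query the sign of the derivative at $\lambda=0$. A query becomes the lower end of the bracket if the reported derivative of $\NYJ$ is negative, and the upper end otherwise. While the bracket is unbounded, the queries run through $1,2,4,\dots$ or through $-1,-2,-4,\dots$. Afterwards they are midpoints. Let $\lambda_t$ be the point proposed after $t$ queries.

In fixed-point arithmetic some of the signs may be wrong. The effect of rounding is studied numerically in \cite{secfed}, and strict convexity alone gives no explicit bound on it. Theorem~\ref{th:curv} does.

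\begin{proposition}
In the setting of \eqref{eq:curv}, let $c=k^2/(C_fn^2)$ and $B=1+|\lambda_*-1|+1/D_k$. Suppose that each reported derivative is within $n\varepsilon$ of a subgradient of $\NYJ$, where $0\le\varepsilon\le c/(2B)$. Put $\delta_0=2B^2\varepsilon/c$ and $A=\max(1,|\lambda_*|+\delta_0)$. Then
\[
|\lambda_t-\lambda_*|\le\delta_0+4A^22^{-t}\qquad\text{for all }t\ge3+\log_2A .
\]
\end{proposition}

\begin{proof}
Note that $\delta_0\le B$. By \eqref{eq:curv}, every subgradient at $\lambda_*+\delta$ with $\delta>\delta_0$ is at least
\[
cn\int_0^\delta\frac{ds}{(B+s)^2}=\frac{cn\delta}{B(B+\delta)}>\frac{cn\delta_0}{2B^2}=n\varepsilon .
\]
The symmetric bound holds to the left of $\lambda_*$. All signs outside $[\lambda_*-\delta_0,\lambda_*+\delta_0]$ are therefore correct. Hence the lower end of the bracket is always at most $\lambda_*+\delta_0$, and the upper end is at least $\lambda_*-\delta_0$.

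Let $j\ge1$ satisfy $A<2^j\le2A$. After $j+2$ queries the bracket has length at most $2^{j-1}$. After $t\ge j+2$ queries its length is at most $2^{2j+1-t}\le8A^22^{-t}$, and $\lambda_t$ is its midpoint.
\end{proof}

\section{Conclusion}

\paragraph{Summary of our contributions}
The convexity theorem of \cite{secfed} extends to all log-concave targets, to Student targets exactly when $\nu\ge1$, and to log-linear families of any dimension. For the YJ family it holds with an explicit curvature bound of optimal order. Among smooth targets, convexity for all log-linear families is decided by measures with three atoms.

\paragraph{Limitations and future work}
Theorem~\ref{th:three} concerns all log-linear families together. A target that violates (b) could still give convexity for the YJ family alone, and we do not characterize those targets. We treat one feature without covariates, and we have not optimized the constants in \eqref{eq:curv}. For most non-Gaussian targets, evaluating the derivative requires an inner location-scale fit. We have not studied the cost of that fit in a secure protocol.

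\begin{thebibliography}{99}\small
\bibitem{arc} A.~C. Atkinson, M.~Riani and A.~Corbellini. The analysis of transformations for profit-and-loss data. \emph{J. R. Stat. Soc. C}, 69, 2020.
\bibitem{barthe} F.~Barthe. On a reverse form of the Brascamp-Lieb inequality. \emph{Invent. Math.}, 134, 1998.
\bibitem{boxcox} G.~E.~P. Box and D.~R. Cox. An analysis of transformations. \emph{J. R. Stat. Soc. B}, 26, 1964.
\bibitem{copas} J.~B. Copas. On the unimodality of the likelihood for the Cauchy distribution. \emph{Biometrika}, 62, 1975.
\bibitem{dsw} R.~M. Dudley, S.~Sidenko and Z.~Wang. Differentiability of M-functionals of location and scatter based on $t$ likelihoods. arXiv:0801.3052, 2008.
\bibitem{hmb} T.~Hothorn, L.~M\"ost and P.~B\"uhlmann. Most likely transformations. \emph{Scand. J. Stat.}, 45, 2018.
\bibitem{kt} J.~T. Kent and D.~E. Tyler. Redescending M-estimates of multivariate location and scatter. \emph{Ann. Statist.}, 19, 1991.
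\bibitem{ktv} J.~T. Kent, D.~E. Tyler and Y.~Vardi. A curious likelihood identity for the multivariate $t$-distribution. \emph{Comm. Statist. Simulation Comput.}, 23, 1994.
\bibitem{kc} E.~Kouider and H.~Chen. Concavity of Box-Cox log-likelihood function. \emph{Statist. Probab. Lett.}, 25, 1995.
\bibitem{mss} T.~M\"akel\"ainen, K.~Schmidt and G.~P.~H. Styan. On the existence and uniqueness of the maximum likelihood estimate of a vector-valued parameter in fixed-size samples. \emph{Ann. Statist.}, 9, 1981.
\bibitem{secfed} T.~Marchand, B.~Muzellec, C.~Beguier, J.~Ogier du Terrail and M.~Andreux. SecureFedYJ: a safe feature Gaussianization protocol for Federated Learning. \emph{NeurIPS}, 2022. arXiv:2210.01639.
\bibitem{pratt} J.~W. Pratt. Concavity of the log likelihood. \emph{J. Amer. Statist. Assoc.}, 76, 1981.
\bibitem{ramsay} J.~O. Ramsay. Estimating smooth monotone functions. \emph{J. R. Stat. Soc. B}, 60, 1998.
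\bibitem{rr} J.~Raymaekers and P.~J. Rousseeuw. Transforming variables to central normality. \emph{Machine Learning}, 113, 2024.
\bibitem{rs} R.~A. Rigby and D.~M. Stasinopoulos. Using the Box-Cox $t$ distribution in GAMLSS to model skewness and kurtosis. \emph{Statistical Modelling}, 6, 2006.
\bibitem{rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{ss} M.~Shaked and J.~G. Shanthikumar. \emph{Stochastic Orders}. Springer, 2007.
\bibitem{xc} X.~Xu and G.~Cormode. Power transform revisited: numerically stable, and federated. \emph{AISTATS}, 2026. arXiv:2510.04995.
\bibitem{yj} I.-K. Yeo and R.~A. Johnson. A new family of power transformations to improve normality or symmetry. \emph{Biometrika}, 87, 2000.
\end{thebibliography}

\appendix

\section{Preliminary lemmas}

We write $a_+=\max(a,0)$ and $\log_+a=(\log a)_+$. A function is \emph{coercive} if its sublevel sets are compact. A target is locally bounded, so for every finite $\kappa'\in(1,\kappa)$ there is a constant $C$ with
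\begin{equation}\label{eq:tail}
\rho(z)\ge\kappa'\log_+|z|-C\qquad\text{for all }z.
\end{equation}

\subsection{Existence of minimizers}

For a probability measure $P$, let $H_P(\mu,\sigma)=\int\rho((y-\mu)/\sigma)\,dP(y)+\log\sigma$.

\begin{lemma}\label{lem:coercive}
If $P_j\to P$ weakly and $P$ is admissible, then a single continuous coercive function on $\R\times(0,\infty)$ lies below $H_{P_j}$ for all large $j$. In particular, the infimum in \eqref{eq:F} is finite and attained when $y$ is admissible.
\end{lemma}

\begin{proof}
Choose a finite $\kappa'\in(1,\kappa)$ and a number $p>0$ exceeding the mass of every atom of $P$, such that $\beta=\kappa'(1-p)>1$.

There is $\delta>0$ such that, for large $j$, every interval of length $2\delta$ has $P_j$-mass at most $p$. Otherwise a subsequence would put mass more than $p$ on intervals of vanishing length. By tightness their centers would accumulate at a point, and by the portmanteau theorem that point would have $P$-mass at least $p$.

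Tightness also gives $R_0$ with $P_j([-R_0,R_0])\ge1-p$. Let $d=\max(\delta,|\mu|-R_0)$. Then $P_j(|y-\mu|\ge d)\ge1-p$, so \eqref{eq:tail} gives
\[
H_{P_j}(\mu,\sigma)\ge\log\sigma+\beta\log_+(d/\sigma)-C\ge\log d+\min(1,\beta-1)\,|\log(\sigma/d)|-C .
\]
The right side is coercive. For the last claim, take a constant sequence, and note that the objective in \eqref{eq:F} is lower semicontinuous and finite somewhere.
\end{proof}

\begin{lemma}\label{lem:lambda}
For any target and any admissible sample, $\NYJ(\lambda)\to\infty$ as $|\lambda|\to\infty$.
\end{lemma}

\begin{proof}
Reflecting the sample and the target exchanges $\lambda$ and $2-\lambda$, so it suffices to let $\theta=\lambda-1\to+\infty$. Put $u_i=\varphi(x_i)$ and $y_i=\Psi(\lambda,x_i)$. Choose a finite $\kappa'\in(1,\kappa)$ with $\kappa'\,\#\{i:x_i\ne x_l\}\ge n$ for every $l$.

The function $\varphi$ is increasing and $1$-Lipschitz. If $x_i\ne x_l$ and $\theta$ is large, integrating over the interval of length $1/\theta$ that ends at $\max(x_i,x_l)$ gives
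\[
|y_i-y_l|\ge e^{\theta\max(u_i,u_l)}/(e\theta).
\]
Given $(\mu,\sigma)$, write $\log\sigma=\theta a$ and let $y_l$ be nearest to $\mu$, so that $|y_i-\mu|\ge|y_i-y_l|/2$. By \eqref{eq:tail}, the objective in \eqref{eq:F} minus the log-Jacobian is at least $\theta B_l(a)-O(\log\theta)$, uniformly in $(\mu,\sigma)$, where
\[
B_l(a)=\kappa'\sum_{i:\,x_i\ne x_l}\big(\max(u_i,u_l)-a\big)_++\sum_{i=1}^n(a-u_i).
\]
By the choice of $\kappa'$, $B_l$ is nonincreasing for $a\le u_l$. For $a\ge u_l$,
\[
B_l(a)=\sum_i\big[(\kappa'-1)(u_i-a)_++(a-u_i)_+\big]\ge\min(1,\kappa'-1)(u_n-u_1)>0. \qedhere
\]
\end{proof}

\subsection{Logarithms of Laplace transforms}

\begin{lemma}\label{lem:laplace}
Let $J\subset I$ be a compact interval of positive length, let $W$ be a positive step function on $J$, and let $G(\theta)=\log\int_JW(t)e^{\langle\theta,h(t)\rangle}dt$.
\begin{enumerate}
\item[(i)] $G$ is convex. It is strictly convex along every line of direction $\xi$ if $\langle\xi,h\rangle$ is not constant on $J$.
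\item[(ii)] Let $h=\varphi$ and $q,D>0$. Suppose that almost every $t_0\in J$ lies in an interval $J'\subset J$ such that $\varphi(J')$ has length at least $D$ and $W\ge qW(t_0)$ almost everywhere on $J'$. Then
\[
G''(\theta)\ge\frac{q^2}{12\,(1+|\theta|+1/D)^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The second derivative of $G$ in the direction $\xi$ is the variance of $\langle\xi,h\rangle$ under the density proportional to $We^{\langle\theta,h\rangle}$ on $J$. This proves (i).

For (ii), the variable $u=\varphi(t)$ has a density $g$ proportional to $W(\varphi^{-1}(u))e^{\theta u+|u|}$. The exponent is Lipschitz with constant $L=1+|\theta|$. For almost every $u_0=\varphi(t_0)$ we therefore have
\[
1\ge q\,g(u_0)\int_{\varphi(J')}e^{-L|u-u_0|}du\ge q\,g(u_0)\frac{1-e^{-LD}}L\ge\frac{q\,g(u_0)}{L+1/D},
\]
where the last step uses $x/(1-e^{-x})\le1+x$. Thus $g\le M=(L+1/D)/q$. It follows that $\Pr(|u-\E u|>s)\ge1-2Ms$, and
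\[
\Var(u)\ge\int_0^{1/(2M)}2s(1-2Ms)\,ds=\frac1{12M^2}. \qedhere
\]
\end{proof}

\section{Proofs of Theorems \ref{th:convex} and \ref{th:curv}}\label{app:main}

Finiteness of $N$ follows from Lemma~\ref{lem:coercive}. From \eqref{eq:F},
\begin{equation}\label{eq:equiv}
F(ay+b\mathbf 1)=F(y)+n\log a\qquad(a>0,\ b\in\R).
\end{equation}
If $\langle\xi,h\rangle$ is constant on $[x_1,x_n]$, then \eqref{eq:equiv} shows that $N$ is constant in the direction $\xi$. This is the ``only if'' part of Theorem~\ref{th:convex}. Once strict convexity of $\NYJ$ is known, Lemma~\ref{lem:lambda} gives its unique minimizer. We prove convexity, strictness and \eqref{eq:curv} separately for the two classes of targets.

\subsection{Log-concave targets}

The summation by parts in the next lemma is the one behind the classical comparison of the dispersive and convex orders \cite{ss}.

\begin{lemma}\label{lem:tangent}
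Let $\rho$ be convex and let $y^0\in\R^n$ be sorted and not constant. There is a concave sequence $W_0,\dots,W_n$, with $W_0=W_n=0$ and all other terms positive, such that $\ell(y)=\sum_{j=1}^{n-1}W_j(y_{j+1}-y_j)$ satisfies
\[
F(y)\ge F(y^0)+n\log\frac{\ell(y)}{\ell(y^0)}
\]
for every sorted nonconstant $y$.
\end{lemma}

\begin{proof}
With $a=1/\sigma$ and $b=-\mu/\sigma$, the objective defining $F(y^0)$ is the convex function $\sum_i\rho(ay_i^0+b)-n\log a$. Let $(a,b)$ minimize it, and put $z_i=ay^0_i+b$.

Some choice of the two parameters places all $n$ arguments in the interior of the domain of $\rho$. The subdifferential sum and chain rules therefore apply \cite[Theorems 23.8 and 23.9]{rock}. They give $p_i\in\partial\rho(z_i)$ with
\[
\sum_ip_i=0,\qquad a\langle p,y^0\rangle=\sum_ip_iz_i=n .
\]
Averaging the $p_i$ over tied observations preserves these properties. Since $\partial\rho$ is monotone, we may thus assume that $p_1\le\dots\le p_n$.

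Let $W_j=\sum_{i>j}p_i$. Its increments $-p_j$ are nonincreasing, so it is concave. It vanishes at $0$ and $n$ and is not identically zero, so it is positive in between. Summation by parts gives $\ell(y)=\langle p,y\rangle$.

For any $a'>0$ and $b'\in\R$, the subgradient inequality and $x-1\ge\log x$ yield
\[
\sum_i\rho(a'y_i+b')\ge\sum_i\rho(z_i)+a'\ell(y)-n\ge\sum_i\rho(z_i)+n\log\frac{a'\ell(y)}n .
\]
Subtract $n\log a'$, take the infimum over $(a',b')$, and use $n=a\ell(y^0)$.
\end{proof}

\paragraph{Convexity}
Fix $\theta_0$ and apply Lemma~\ref{lem:tangent} with $y_i^0=T_{\theta_0}(x_i)$. Define $W(t)=W_j$ for $x_j<t<x_{j+1}$. We obtain
\begin{equation}\label{eq:minorant}
N(\theta)\ge n\log\int_{x_1}^{x_n}W(t)e^{\langle\theta,h(t)\rangle}dt+(\text{an affine function of }\theta),
\end{equation}
with equality at $\theta_0$. A function that has a convex minorant touching it at each point is convex. It is strictly convex along a line if these minorants are. Lemma~\ref{lem:laplace}(i) now gives Theorem~\ref{th:convex} for log-concave targets.

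\paragraph{Curvature}
Let $h=\varphi$ and $t_0\in(x_l,x_{l+1})$. Let $J'$ be the union of the gaps $[x_j,x_{j+1}]$ with $\min(l,k)\le j\le\max(l,n-k)$. It contains $t_0$ and $[x_k,x_{n+1-k}]$. For these indices, $j<l$ implies $j\ge k$, and $j>l$ implies $j\le n-k$. Concavity of the sequence therefore gives
\[
W_j\ge\frac jlW_l\ge\frac knW_l\quad(j<l),\qquad W_j\ge\frac{n-j}{n-l}W_l\ge\frac knW_l\quad(j>l).
\]
So Lemma~\ref{lem:laplace}(ii) applies with $q=k/n$ and $D=D_k$. Let $M''$ be the right side of \eqref{eq:curv} with $C_f=12$. Every minorant in \eqref{eq:minorant} stays convex after subtracting $M$. Hence so does their supremum $\NYJ$.

\subsection{Student targets}

Rescaling the target or adding a constant to $\rho$ only adds a constant to $F$. We may thus take $\rho(z)=\frac{\nu+1}2\log(1+z^2)$. The weights $e^{r_i}$ below are those of the usual reweighting algorithm for Student likelihoods \cite{kt,ktv}. Passing to their logarithms parallels Barthe's treatment of the rank-one Brascamp-Lieb constant \cite{barthe}.

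\begin{lemma}\label{lem:student}
Let $y$ be admissible. For $r\in\R^n$ put $S=\sum_{i<j}e^{r_i+r_j}(y_i-y_j)^2$, $Z=\sum_ie^{r_i}$ and
\[
\Gamma(r,y)=\frac n2\log S+\frac{n(\nu-1)}2\log Z-\frac{\nu+1}2\sum_ir_i .
\]
Then $F(y)=\min_r\Gamma(r,y)+C_{n,\nu}$, where $C_{n,\nu}$ does not depend on $y$. If $(\mu,\sigma)$ is optimal in \eqref{eq:F} and $z_i=(y_i-\mu)/\sigma$, then $r_i=-\log(1+z_i^2)$ is a minimizer.
\end{lemma}

\begin{proof}
Since $\log c=\min_{s}(ce^s-s-1)$, the value $F(y)$ is the minimum over $(\mu,\sigma,r)$ of
\[
\frac{\nu+1}2\sum_i\Big[e^{r_i}\Big(1+\frac{(y_i-\mu)^2}{\sigma^2}\Big)-r_i-1\Big]+n\log\sigma ,
\]
and the stated triple attains it. For fixed $r$ we have $\min_\mu\sum_ie^{r_i}(y_i-\mu)^2=S/Z$, and the best scale is $\sigma^2=(\nu+1)S/(nZ)$. Up to a constant, what remains is
\[
\frac n2\log\frac SZ+\frac{\nu+1}2\Big(Z-\sum_ir_i\Big).
\]
Now replace $r$ by $r+s\mathbf 1$. The terms that depend on $s$ are $\frac{\nu+1}2e^sZ-\frac{n\nu}2s$. Their minimum is $\frac{n\nu}2\log Z$ plus a constant, and this gives $\Gamma$.
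\end{proof}

\paragraph{Convexity}
Take $y_i=T_\theta(x_i)$. For $x_i<x_j$ let $G_{ij}(\theta)=\log(y_j-y_i)$, which is convex by Lemma~\ref{lem:laplace}(i). Then
\[
S=\sum_{x_i<x_j}e^{g_{ij}},\qquad g_{ij}=r_i+r_j+2G_{ij}(\theta).
\]
By H\"older's inequality, $\log S$ and $\log Z$ are jointly convex in $(r,\theta)$. Since $\nu\ge1$, so is $\Gamma$. Minimizing over $r$ preserves convexity, so $N$ is convex.

Let $\theta_1-\theta_0=\xi$ with $\langle\xi,h\rangle$ not constant on $[x_1,x_n]$, and let $r^0,r^1$ be minimizers for $\theta_0,\theta_1$. Along the segment from $(r^0,\theta_0)$ to $(r^1,\theta_1)$, the term $g_{1n}$ is strictly convex. The convexity inequality for $\log S$ is then strict at interior points, and so is the one for $N$. This completes the proof of Theorem~\ref{th:convex}.

\paragraph{Curvature}
Let $h=\varphi$. Define probabilities $\pi_{ij}=e^{g_{ij}}/S$ on the pairs with $x_i<x_j$, and $\omega_i=e^{r_i}/Z$ on the indices. The Hessian of $\Gamma$ in $r$, evaluated on a direction $a\in\R^n$, is
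\[
\frac n2\Var_\pi(a_i+a_j)+\frac{n(\nu-1)}2\Var_\omega(a_i).
\]
It vanishes only for constant $a$. This is clear for $\nu>1$. For $\nu=1$, admissibility forces at least three distinct values, so every index belongs to a triple of distinct values. If $a_i+a_j=c$ on all pairs with $x_i<x_j$, each such triple gives $a_i=c/2$.

The function $\Gamma$ is invariant under $r\mapsto r+s\mathbf 1$. Its minimizer $r(\lambda)$ on the hyperplane $\sum_ir_i=0$ is therefore unique, and it is smooth in $\lambda$ by the implicit function theorem. As $\nabla_r\Gamma=0$ there, $\NYJ''(\lambda)$ is the second derivative of $\Gamma$ along the straight line of direction $(r'(\lambda),1)$. Along any straight line, $(\log S)''=\E_\pi g''+\Var_\pi g'$ and $(\log Z)''\ge0$. Hence
\begin{equation}\label{eq:pairs}
\NYJ''(\lambda)\ge n\sum_{x_i<x_j}\pi_{ij}\,G_{ij}'' .
\end{equation}
By Lemma~\ref{lem:student}, at the minimizer $\pi_{ij}$ is proportional to $d_{ij}^2$, where
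\[
d_{ij}=\frac{|z_i-z_j|}{\sqrt{(1+z_i^2)(1+z_j^2)}}=|\sin(\arctan z_i-\arctan z_j)| .
\]
These numbers satisfy the triangle inequality.

Call a pair \emph{long} if $|\varphi(x_i)-\varphi(x_j)|\ge D_k/2$, and let $\Sigma$ be the sum of $d_{ij}^2$ over unordered long pairs. Draw an index $\alpha$ uniformly from the $k$ lowest indices and, independently, $\beta$ from the $k$ highest. The pair $\{\alpha,\beta\}$ is long. Each index $i$ forms long pairs with all of the $k$ lowest indices or with all of the $k$ highest. Set $\gamma(i)=\alpha$ in the first case and $\gamma(i)=\beta$ otherwise. Then
\[
d_{ij}^2\le3\big(d_{i\gamma(i)}^2+d_{\alpha\beta}^2+d_{j\gamma(j)}^2\big),\qquad
\sum_i\E\,d_{i\gamma(i)}^2\le\frac{2\Sigma}k,\qquad\E\,d_{\alpha\beta}^2\le\frac\Sigma{k^2}.
\]
With $q=k/n\le1/2$, summing over pairs and taking expectations gives
\[
\sum_{i<j}d_{ij}^2\le3\Big(\frac2q+\frac1{2q^2}\Big)\Sigma\le\frac9{2q^2}\,\Sigma .
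\]
So the long pairs have $\pi$-mass at least $2q^2/9$. For a long pair, Lemma~\ref{lem:laplace}(ii) with $W=1$ and $D=D_k/2$ gives $G_{ij}''\ge\frac1{48}(1+|\lambda-1|+1/D_k)^{-2}$. Substituting in \eqref{eq:pairs} proves \eqref{eq:curv} with $C_f=216$.

\subsection{The upper bound in Theorem \ref{th:curv}}

Place $n/2$ observations at $0$ and $n/2$ at $e^D-1$. By \eqref{eq:equiv}, $\NYJ(\lambda)$ equals $n\log\int_0^De^{\lambda u}du$ plus an affine function. The second derivative of this logarithm is the variance of a variable in $[0,D]$, so it is at most $D^2/4$. For $\lambda\ne0$ it equals $\lambda^{-2}-D^2/(4\sinh^2(\lambda D/2))$, which is at most $\lambda^{-2}$. Thus $\NYJ''\le n\max(|\lambda|,2/D)^{-2}$. For $D\le1$,
\[
1+|\lambda-1|+1/D\le|\lambda|+3/D\le\tfrac52\max(|\lambda|,2/D),
\]
and $(5/2)^2<7$. \qed

\section{Proof of Theorem \ref{th:heavy}}\label{app:heavy}

The assumptions imply that $z\rho'(z)$ is bounded and that $\rho(z)\sim\kappa\log|z|$. Write $n=2m$ and take the sample
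\[
\pm(1+j\varepsilon),\qquad j=1,\dots,m .
\]
It is admissible because $1/n<1-1/\kappa$. Its log-Jacobian vanishes, and by symmetry $\NYJ(\lambda)=\NYJ(2-\lambda)$. All limits below are as $\varepsilon\downarrow0$.

At $\lambda=1$ the transformation is the identity. Let $(\mu,\sigma)$ be optimal in \eqref{eq:F} for $y=x$. By symmetry we may take $\mu\ge0$. The objective at the pair $(1,\varepsilon)$ is $(m(2-\kappa)+o(1))\log\varepsilon$, so $F(x)\to-\infty$. Since $\rho$ is bounded below, $\sigma\to0$. Moreover $\mu\to1$. Otherwise all observations would stay at a distance bounded below from $\mu$ along a subsequence, and \eqref{eq:tail} would give $F(x)\ge n(\kappa'-1)\log(1/\sigma)-O(1)\to+\infty$.

Let $z_i=(x_i-\mu)/\sigma$. Optimality gives $\sum_i\rho'(z_i)=0$ and $\sum_iz_i\rho'(z_i)=n$. For the negative observations $z_i\rho'(z_i)\to\kappa$. The sum of $z_i\rho'(z_i)$ over the positive observations therefore tends to $m(2-\kappa)$.

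With $(\mu,\sigma)$ held fixed, the function
\[
g(\lambda)=\sum_i\rho\Big(\frac{\Psi(\lambda,x_i)-\mu}\sigma\Big)+n\log\sigma
\]
lies above $\NYJ$ and equals it at $\lambda=1$. Let $v(x)=\partial_\lambda\Psi(1,x)=\int_0^x\varphi$, which is even. Using $\sum_i\rho'(z_i)=0$,
\[
g'(1)=\sum_i\rho'(z_i)\frac{v(x_i)}\sigma=\sum_iz_i\rho'(z_i)\,\frac{v(x_i)-v(\mu)}{x_i-\mu},
\]
where the quotient is read as $v'(\mu)$ if $x_i=\mu$. The quotient tends to $\varphi(1)=\log2$ for positive observations and to $0$ for negative ones. Hence $g'(1)\to m(2-\kappa)\log2>0$.

For small $\varepsilon$ there is thus a $\lambda<1$ with $\NYJ(\lambda)=\NYJ(2-\lambda)<\NYJ(1)$, which rules out quasi-convexity. The function $\NYJ$ is continuous, by Lemma~\ref{lem:coercive} and continuity of $\rho$. By Lemma~\ref{lem:lambda} it has a global minimizer $\lambda_*$. We have $\lambda_*\ne1$, so $2-\lambda_*$ is a second one. \qed

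\section{Proof of Theorem \ref{th:three}}\label{app:three}

The second variation of the objective and the likelihood equations are both linear in the distribution of the data. This is why three atoms suffice. The remaining work is to pass between critical points in $(\mu,\sigma)$ and global minimizers. For that we use measures with full support.

\subsection{Reduction to measures with a positive density}

Let
\[
\Lambda(r)=(1+r^2)\max_{|z|\le r}\big(1+|\rho(z)|+|\rho'(z)|+|\rho''(z)|\big).
\]
Call a probability measure $P$ \emph{tame} if $\int\Lambda(c(1+|y|))\,dP(y)<\infty$ for all $c>0$. Call it \emph{regular} if it is tame and has a positive density. Regular measures exist: take a density proportional to $e^{-|y|}/\Lambda((1+|y|)^2)$. Regularity is preserved by $C^1$ diffeomorphisms of $\R$ with at most linear growth.

For $h\in C_c(\R)$ let $T_\tau(y)=\int_0^ye^{\tau h}$, and for tame $P$ define
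\[
K(\tau,b,s)=\int\rho\big(b+e^sT_\tau(y)\big)\,dP(y)-s,\qquad\mathcal F_{P,h}(\tau)=\inf_{b,s}K(\tau,b,s).
\]
For parameters in a compact set, the integrand and its first two parameter derivatives are dominated by a multiple of some $\Lambda(c(1+|y|))$. So $K$ is $C^2$. In the coordinates $b=-\mu/\sigma$ and $s=-\log\sigma$, the function $K(\tau,\cdot)$ is the function $H$ of the image of $P$ under $T_\tau$. By Lemma~\ref{lem:coercive}, it is coercive when $P$ is admissible.

\begin{lemma}
Condition (a) is equivalent to
\begin{enumerate}
\item[(c)] $\mathcal F_{P,h}$ is convex for every regular $P$ and every $h\in C_c(\R)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $P_j\to P$ weakly, that $P$ is tame and admissible, and that $\sup_j\int\Lambda(c(1+|y|))\,dP_j<\infty$ for every $c$. The corresponding functions $K$ converge pointwise by uniform integrability, and they are locally equi-Lipschitz. So they converge locally uniformly. Lemma~\ref{lem:coercive} then gives $\mathcal F_{P_j,h}\to\mathcal F_{P,h}$ pointwise.

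Assume (a) and let $P$ be regular. Almost surely, the empirical measures $P_j$ of an i.i.d.\ sequence from $P$ satisfy the conditions above and are admissible for large $j$. Up to a linear term, $j\mathcal F_{P_j,h}$ is a function $N$ as in (a). Hence the limit $\mathcal F_{P,h}$ is convex.

Assume (c). Fix a log-linear family with map $h_0$, an admissible sample and a line $\theta_0+\tau\xi$. Let $P$ be the empirical measure of the points $y_i=T_{\theta_0}(x_i)$. Choose $h\in C_c(\R)$ equal to $\langle\xi,h_0\circ T_{\theta_0}^{-1}\rangle$ on $[y_1,y_n]$. By a change of variables, $N(\theta_0+\tau\xi)$ equals $n\mathcal F_{P,h}(\tau)$ plus an affine function. Let $Y\sim P$ and let $U$ be independent with a regular law. The laws of $Y+U/j$ are regular and satisfy the conditions above. Hence $\mathcal F_{P,h}$ is convex.
\end{proof}

\subsection{The second variation}

Let $V$ be the space of $v\in C^1(\R)$ such that $v'$ is a constant plus an element of $C_c(\R)$. For tame $P$, define the quadratic form
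\[
Q_P(v)=\int\Big[\rho''(z)v(z)^2+\rho'(z)\int_0^zv'(t)^2dt\Big]dP(z),\qquad v\in V .
\]
If $P$ is balanced, the lower limit $0$ may be replaced by any other constant.

Fix $(\tau,b,s)$. Let $X=b+e^sT_\tau$, let $\tilde P$ be the image of $P$ under $X$, and let $\tilde h=h\circ X^{-1}$. Then
\[
\partial_bK=\int\rho'\,d\tilde P,\qquad\partial_sK=\int(z-b)\rho'(z)\,d\tilde P-1 .
\]
So $(b,s)$ is a critical point of $K(\tau,\cdot)$ exactly when $\tilde P$ is balanced. Along the line $(\tau,b,s)+t(\gamma,\alpha,\beta)$, the point $z=X(y)$ moves to $b+t\alpha+\int_b^ze^{t(\beta+\gamma\tilde h)}$. Differentiating twice gives, at a critical point,
\begin{equation}\label{eq:second}
\frac{d^2K}{dt^2}\Big|_{t=0}=Q_{\tilde P}(v),\qquad v(z)=\alpha+\int_b^z(\beta+\gamma\tilde h).
\end{equation}

\begin{lemma}\label{lem:atoms}
Condition (b) holds if and only if $Q_P\ge0$ on $V$ for all balanced $P$ with at most three atoms. In that case $Q_P\ge0$ on $V$ for all tame balanced $P$.
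\end{lemma}

\begin{proof}
For balanced $P=\sum_{i=1}^3w_i\delta_{z_i}$,
\[
Q_P(v)=\sum_iw_i\rho''(z_i)v(z_i)^2-w_1\rho'(z_1)\int_{z_1}^{z_2}v'^2+w_3\rho'(z_3)\int_{z_2}^{z_3}v'^2 .
\]
Fix the values $v_i=v(z_i)$. Each integral is at least $(v_{i+1}-v_i)^2/(z_{i+1}-z_i)$, and the two bounds can be approached simultaneously. Either integral can also be made arbitrarily large without changing the other. This proves the equivalence.

Now let $P$ be tame and balanced, and fix $v$. The mean of an integrable random vector in $\R^3$ lies in the convex hull of its range. Apply this to the vector formed by $\rho'(z)$, $z\rho'(z)$ and the integrand of $Q_P(v)$. We get a finitely supported balanced measure with the same value of $Q(v)$. The balanced probability vectors on its support form a polytope, defined by nonnegativity and three equations. Its vertices have at most three nonzero entries, and $Q(v)$ is linear on it. Hence $Q_P(v)\ge0$.
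\end{proof}

\begin{lemma}\label{lem:nondeg}
Let $P$ be regular and balanced, with $Q_P\ge0$ on $V$. Then $Q_P(u)>0$ for every nonzero affine function $u$.
\end{lemma}

\begin{proof}
If $Q_P(u)=0$, the bilinear form of $Q_P$ vanishes on $(u,v)$ for all $v\in V$. For $v\in C_c^1(\R)$, using $\int\rho'\,dP=0$, this reads $\int(\rho'u)'v\,dP=0$. Since $P$ has a positive density, $\rho'u$ is constant. The constant is $0$, because $\rho'$ vanishes at a minimizer of $\rho$. Thus $\rho'\equiv0$, which is impossible.
\end{proof}

\subsection{Condition (b) implies (c)}

Let $P$ be regular. By \eqref{eq:second} and Lemma~\ref{lem:atoms}, the full Hessian of $K$ is positive semidefinite at every critical point of $K(\tau,\cdot)$. By Lemma~\ref{lem:nondeg}, its $(b,s)$ block is positive definite there.

A coercive $C^2$ function on $\R^2$ whose critical points are all nondegenerate minima has exactly one critical point, a principle used for likelihoods in \cite{mss}. Indeed, every trajectory of its gradient flow is bounded, so it accumulates at a critical point and then converges to it. The basins of attraction are open and disjoint, and they cover the connected plane.

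The minimizer $(b(\tau),s(\tau))$ is therefore unique, and it is $C^1$ by the implicit function theorem. We have $\mathcal F_{P,h}'(\tau)=\partial_\tau K(\tau,b(\tau),s(\tau))$. Differentiating again shows that $\mathcal F_{P,h}''(\tau)$ is the Hessian form of $K$ on the vector $(1,b'(\tau),s'(\tau))$, which is nonnegative.

\subsection{Condition (c) implies (b)}

Assume (c). Write $K_P(b,s)=K(0,b,s)$, which does not depend on $h$.

\paragraph{Step 1: global minimizers}
We claim that if $P$ is regular and the origin minimizes $K_P$, then $Q_P\ge0$ on $V$, the Hessian of $K_P$ at the origin is positive definite, and there is no other minimizer.

The function $t\mapsto K(t,t\alpha,t\beta)$ lies above the convex function $\mathcal F_{P,h}$ and touches it at $0$. Its second derivative at $0$ is thus nonnegative. As $h,\alpha,\beta$ vary, \eqref{eq:second} gives $Q_P\ge0$ on $V$. Lemma~\ref{lem:nondeg} gives positive definiteness.

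Let $(b,s)$ be any minimizer. The differentiable functions $K(\cdot,0,0)$ and $K(\cdot,b,s)$ both touch $\mathcal F_{P,h}$ from above at $0$. By convexity of $\mathcal F_{P,h}$, their derivatives at $0$ agree:
\[
\int\big[\rho'(y)-e^s\rho'(b+e^sy)\big]v(y)\,dP(y)=0,\qquad v(y)=\int_0^yh .
\]
The identity also holds for constant $v$, since $\partial_bK_P=0$ at both minimizers. It therefore holds for all $v\in C_c^1(\R)$, and the bracket vanishes identically. The densities $f(y)$ and $e^sf(b+e^sy)$ are then proportional, hence equal. So the map $y\mapsto b+e^sy$ fixes every quantile of $f$, and $(b,s)=(0,0)$.

\paragraph{Step 2: smoothing a counterexample}
Suppose that (b) fails. By Lemma~\ref{lem:atoms}, $Q_P(v)<0$ for some $v\in V$ and some finitely supported balanced $P$. We construct a balanced $P'$ with a compactly supported density and $Q_{P'}(v)<0$.

Let $\chi(z)=(\rho'(z),z\rho'(z)-1)$. The origin is interior to the convex hull of $\chi(\R)$. Otherwise some $(\alpha,\beta)\ne0$ would satisfy $\langle(\alpha,\beta),\chi\rangle\ge0$ everywhere, and then
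\[
\big((\alpha+\beta z)f(z)\big)'=-f(z)\,\langle(\alpha,\beta),\chi(z)\rangle\le0 .
\]
By \eqref{eq:tail}, $(\alpha+\beta z)f(z)$ tends to $0$ at $\pm\infty$. It would thus vanish identically, which is false.

Consequently there are finitely many uniform distributions on short intervals, and a number $\eta>0$, such that every vector of norm at most $\eta$ is the mean of $\chi$ under some mixture of them. Let $P^\delta$ be the convolution of $P$ with the uniform law on $[-\delta,\delta]$. Then $e_\delta=\int\chi\,dP^\delta\to0$ as $\delta\to0$. Choose a mixture $U^\delta$ with $|e_\delta|\int\chi\,dU^\delta=-\eta e_\delta$. The measure
\[
P'=\frac{\eta P^\delta+|e_\delta|U^\delta}{\eta+|e_\delta|}
\]
is balanced, and $Q_{P'}(v)\to Q_P(v)$. Any small enough $\delta$ will do.

\paragraph{Step 3: continuation}
Take a regular measure $R$. After replacing it by an affine image, we may assume that the origin minimizes $K_R$. Then $R$ is balanced. For $t\in[0,1)$, the measure $P_t=(1-t)R+tP'$ is regular and balanced, and $K_{P_t}=(1-t)K_R+tK_{P'}$.

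Let $E$ be the set of $t\in[0,1)$ for which the origin minimizes $K_{P_t}$. It contains $0$ and is closed in $[0,1)$. To see that it is open, let $t_0\in E$. By Step~1, the origin is the only minimizer of $K_{P_{t_0}}$, and it is nondegenerate. By Lemma~\ref{lem:coercive}, the minimizers of $K_{P_t}$ therefore tend to the origin as $t\to t_0$. For $t$ near $t_0$, they lie in a fixed ball about the origin on which $K_{P_t}$ is strictly convex. The origin is a critical point because $P_t$ is balanced, so it is the minimizer.

Thus $E=[0,1)$, and Step~1 gives $Q_{P_t}(v)\ge0$ for all $t<1$. Letting $t\to1$ contradicts $Q_{P'}(v)<0$. This proves (b) and completes the proof of Theorem~\ref{th:three}. \qed

\end{document}
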